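\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\ii{\mathrm{i}}
\def\ind{\mathbf{1}}
\def\eps{\varepsilon}

\title{An exact analysis of a biased leader election algorithm\\ and its optimal bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the classical {\em leader election} algorithm, $n$ stations toss a coin of bias $p$ in successive rounds until a single candidate is left. For a fixed biased coin, the average {\em cost} (number of rounds) is known up to an error $O(1/n)$. We give a formula without remainder, valid for all $n\ge2$ and $0<p<1$: the average cost is a harmonic sum plus an explicit oscillating series. It yields an expansion to any order $M$, with error $O(1/(pn^M))$ uniformly in $n$ and $p$, whose periodic coefficients are never constant. We then minimize over the bias, the coin being the same in all rounds. The smallest average cost is determined up to $o(1)$ as $n\to\infty$. It is equivalent to $\log n/(2\log\log n)$, half of what a single coin can guarantee for all sizes up to $n$.
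\end{abstract}

\tableofcontents

\section{Introduction}

Several stations share a channel on which a message gets through only when it has a single sender. After each time unit, all of them learn whether there were no senders, one sender, or several. To organize their transmissions, they first single out one station, the {\em leader}. We study how the time this takes depends on the number of stations and on the probability with which they transmit.

\subsection{Leader election problem}
Fix $p\in(0,1)$ and put $q=1-p$. At the start, all $n$ stations are candidates. In each round every candidate transmits with probability $p$, independently of everything else.
\begin{itemize}
\item[---] If some candidates transmit, the silent ones withdraw.
\item[---] If nobody transmits, the set of candidates is unchanged.
\end{itemize}

\begin{definition}[Algorithm cost]
The cost $H_n$ is the first round after which exactly one candidate remains, with $H_0=H_1=0$. We write $h_n=\E(H_n)$, or $h_n(p)$ when the bias varies.
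\end{definition}

\subsection{Splitting process and interval structure}
\label{sec:split}
Let $\mathcal I_0=\{[0,1)\}$. The partition $\mathcal I_{r+1}$ is obtained by cutting each $[a,b)\in\mathcal I_r$ at $a+p(b-a)$ into a left and a right child. Give each station an independent uniform {\em mark} in $[0,1)$. Let a candidate transmit in round $r$ when the interval of $\mathcal I_r$ containing its mark is a left child. This produces independent tosses of bias $p$.

By induction, the candidates after $r$ rounds are the stations whose marks lie in the leftmost occupied interval of $\mathcal I_r$. The election therefore ends when the two smallest marks are separated. This description is known; see \citet{FMS}, \citet{JS} and \citet{Mohamed}.

\subsection{Previous works}

\subsubsection*{The unbiased case}
For $p=1/2$, \citet{Prodinger} found that $h_n-\log_2n$ is asymptotically periodic in $\log_2n$, and \citet{FMS} described the distribution of $H_n$. Recently \citet{Burnol1,Burnol2} obtained expansions to all orders in $1/n$ for the mean and the generating function. They rest on exact series of Gamma ratios, whose coefficients are values of the Riemann zeta function. The derivation uses the equal spacing of the endpoints of $\mathcal I_r$, which is lost when $p\ne1/2$.

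\subsubsection*{The biased case}
For fixed $p$, \citet{JS} proved by Mellin transforms and de-Poissonization that
\begin{equation}\label{eq:JS}
h_n=\log_{1/p}n+C(p)+\delta_p(\log_{1/p}n)+O(1/n),
\end{equation}
where $\delta_p$ is periodic. The constant and the Fourier coefficients of $\delta_p$ are expressed through the sequence $(h_j)$ itself. They also treated the variance and the distribution. See \citet{Knessl} for a further asymptotic and numerical study. \citet{LP} obtained all moments, and studied the limiting quantities as $p\to0$ and $p\to1$. To our knowledge, \eqref{eq:JS} is the most precise estimate of the mean available for a biased coin.

Our starting point is the probabilistic approach of \citet{Mohamed}, which builds on \citet{Robert} and \citet{MR} and aims at a formula free of the $h_j$. Theorem~1 of that paper writes $h_n$ as the sum of $\log_{1/p}n$, a constant, an explicit periodic function and a rest $\mathcal R(n)$. The rest is then bounded by a negative power of $n$, assuming a conjecture on a hitting time.

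\subsection{Related leader election algorithms}
\citet{JLL} prove periodic limit theorems for a general class of elimination rules. Faster protocols exist when the transmission probability may change from round to round; see \citet{Willard} and \citet{LL}. In this paper the same $p$ is used in all rounds, and optimality always refers to this class.

\subsection{Overview}
Given the second smallest mark, the law of the cost does not depend on $n$. Moreover, multiplying this mark by $p$ adds exactly one round. Our analysis rests on these two facts.

In Section~\ref{sec:ave}, Theorem~\ref{th:exact} gives, for all $n\ge2$ and $0<p<1$,
\[
h_n=\frac1{\log(1/p)}\sum_{j=2}^n\frac1j+\sum_{k\in\Z}c_k\prod_{j=2}^n\frac{j}{j-2\pi\ii k/\log(1/p)},
\]
with explicit coefficients $c_k$ that depend on $p$ only. In Section~\ref{sec:asym}, Theorem~\ref{th:exp} extends \eqref{eq:JS} to all orders, with an error bound uniform in $p$, and shows that every order oscillates. We also show that the conjecture of \citet{Mohamed} is false and that $\mathcal R(n)$ does not tend to $0$.

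In Section~\ref{sec:bias} the bias is allowed to depend on $n$. Theorem~\ref{th:unif} gives $h_n(p)$ up to an absolute additive constant for all $n$ and $p$. For small $p$ the oscillation is large, and a well chosen coin takes advantage of it. Theorem~\ref{th:opt} states that, as $n\to\infty$,
\[
\min_{0<p<1}h_n(p)=\frac{\ell}{4w}+\frac{\ell}{8w^2}-\frac5{18}+O\Big(\frac{(\log\log n)^2}{\log n}\Big),
\quad\text{where }\ell=\log\frac n2,\quad we^w=\sqrt{\ell/8}.
\]
Corollary~\ref{cor:robust} measures the loss when $n$ is only approximately known. Section~\ref{sec:dist} extends the exact formula and the expansion to the distribution of $H_n$. Three technical lemmas are proved in the Appendix.

\subsection{Notations}
We put
\[
L=\log(1/p),\qquad \log_pt=-\frac{\log t}{L},\qquad \chi_k=\frac{2\pi\ii k}L,\qquad \sigma_n=\sum_{j=2}^n\frac1j .
\]
For $t\in[0,1)$, $a_r(t)$ is the left endpoint of the interval of $\mathcal I_r$ containing $t$. The two smallest marks are $U_{1,n}<U_{2,n}$, and $Z_n=\log_pU_{2,n}$. The distance from $z$ to $\Z$ is $\|z\|$, and $\mathcal N_x$ is a Poisson variable of mean $x$. From now on, the constants in $O(\cdot)$ and $\asymp$ are absolute, unless a dependence is shown by a subscript.

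\section{Average Cost of The Algorithm}
\label{sec:ave}

\subsection{Conditioning on the second mark}

\begin{proposition}\label{prop:cond}
For $n\ge2$, $r\ge0$ and $0<t<1$,
\begin{equation}\label{eq:cond}
\P(H_n\le r\mid U_{2,n}=t)=a_r(t)/t .
\end{equation}
Hence $h_n=\E\,g(U_{2,n})$, where $g(t)=\sum_{r\ge0}\big(1-a_r(t)/t\big)$. Moreover $g(p)=1$ and, for $0<t<1$,
\begin{equation}\label{eq:g}
g(pt)=1+g(t),\qquad g(p+qt)=1+\frac{qt}{p+qt}\,g(t).
\end{equation}
\end{proposition}

\begin{proof}
By Section~\ref{sec:split}, $H_n\le r$ if and only if $U_{1,n}<a_r(U_{2,n})$. Given $U_{2,n}=t$, the variable $U_{1,n}$ is uniform on $(0,t)$. This proves \eqref{eq:cond}, and summing the tail probabilities gives the mean. The partitions of $[0,p)$ and of $[p,1)$ are affine copies of those of $[0,1)$, so
\begin{equation}\label{eq:scal}
a_{r+1}(pt)=p\,a_r(t),\qquad a_{r+1}(p+qt)=p+q\,a_r(t).
\end{equation}
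Together with $a_0=0$, this gives the remaining identities.
\end{proof}

\subsection{A periodic function}
By \eqref{eq:g}, the function
\[
\phi(z)=g(p^z)-z,\qquad z>0,
\]
has period $1$. We extend it periodically to $\mathbb R$. Thus
\begin{equation}\label{eq:gphi}
g(t)=\log_pt+\phi(\log_pt),
\end{equation}
and we take \eqref{eq:gphi} as the definition of $g(t)$ for $t\ge1$. This exact decomposition is in the spirit of the formula of \citet{Delange} for sums of digits.

The function $g$ can be read off the digits of $t\in(0,1)$. Let $\gamma_0(t)<\gamma_1(t)<\cdots$ be the levels $r$ at which $a_{r+1}(t)>a_r(t)$. The increment at level $\gamma_j$ is $q^jp^{\gamma_j-j+1}$, hence
\begin{equation}\label{eq:digits}
t=\sum_jq^jp^{\gamma_j-j+1},\qquad g(t)=\frac1t\sum_j(\gamma_j+1)\,q^jp^{\gamma_j-j+1}.
\end{equation}

\begin{lemma}\label{lem:phi}
The function $\phi$ is left-continuous and satisfies $0\le\phi\le2/p$. It vanishes exactly on $\Z$, and $\phi(0+)=1/p$.
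\end{lemma}

\begin{proof}
Since $0\le t-a_r(t)\le\max(p,q)^r$, the series defining $g$ converges uniformly on $[p,1)$. So $g$ is bounded and right-continuous there, and $g(1-)=\sum_rq^r=1/p$. This gives the left-continuity of $\phi$ and the value of $\phi(0+)$. For $0<z\le1$ we have $\phi(z)\ge1-z$, and $\phi(1)=g(p)-1=0$.

Let $g^*=\sup_{[p,1)}g$. If $p^{m+1}\le t<p^m$ with $m\ge0$, then $g(t)\le m+g^*$. Also $qt/(p+qt)\le\min(q,qp^{m-1})$. Hence \eqref{eq:g} gives
\[
g(p+qt)\le1+mqp^{m-1}+qg^*\le2+qg^*,
\]
because $mqp^{m-1}$ is a binomial probability. Therefore $\phi\le g^*\le2/p$.
\end{proof}

\subsection{The exact formula}
Let $c_k=\int_0^1\phi(z)e^{-2\pi\ii kz}\,dz$.

\begin{theorem}[Exact representation of the average cost]\label{th:exact}
For all $n\ge2$ and $0<p<1$,
\begin{equation}\label{eq:exact}
h_n=\frac{\sigma_n}L+\E\,\phi(Z_n)=\frac{\sigma_n}L+\sum_{k\in\Z}c_k\prod_{j=2}^n\frac{j}{j-\chi_k},
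\end{equation}
and the series converges absolutely. In particular,
\begin{equation}\label{eq:crude}
\frac{\log(n/2)}L\le\frac{\sigma_n}L\le h_n\le\frac{\sigma_n}L+\frac2p\le\frac{\log n}L+\frac2p .
\end{equation}
\end{theorem}

\begin{proof}
The density of $U_{2,n}$ is $n(n-1)t(1-t)^{n-2}$. For $\Re s<2$, the Beta integral gives
\begin{equation}\label{eq:beta}
\E\big(e^{sLZ_n}\big)=\E\big(U_{2,n}^{-s}\big)=\prod_{j=2}^n\frac j{j-s}.
\end{equation}
Differentiating at $s=0$, we get $\E(Z_n)=\sigma_n/L$. The first equality in \eqref{eq:exact} now follows from Proposition~\ref{prop:cond} and \eqref{eq:gphi}, and \eqref{eq:crude} follows from Lemma~\ref{lem:phi}.

The density $d_n$ of $Z_n$ satisfies $d_n(z)\le Ln^2p^{2z}$ on $(0,\infty)$. So the fractional part of $Z_n$ has a bounded density. Parseval's identity for this density and $\phi$ reads
\[
\E\,\phi(Z_n)=\sum_{k\in\Z}c_k\,\E\big(e^{2\pi\ii kZ_n}\big),
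\]
with absolute convergence by the Cauchy--Schwarz inequality. It remains to take $s=\chi_k$ in \eqref{eq:beta}.
\end{proof}

\begin{remark}
The coefficients can be computed without the sequence $(h_j)$. Put $e_0=1/2$ and $e_k=1/(2\pi\ii k)$ for $k\neq0$. The substitution $t=p^z$ gives
\[
c_k=e_k+\frac1L\sum_{r\ge1}\ \sum_{[a,b)\in\mathcal I_r,\ a\ge p}\ \int_a^b(t-a)\,t^{\chi_k-2}\,dt .
\]
The integrals are elementary, and the inner sum has modulus at most $(p^2+q^2)^r/(2p^2)$.
\end{remark}

\section{Asymptotic Analysis of The Average Cost}
\label{sec:asym}

\subsection{Fluctuations at every order}
In $\E\,\phi(Z_n)$, the size $n$ enters through the law of $U_{2,n}$, which does not involve $p$. It is therefore enough to expand the density of $nU_{2,n}$,
\[
f_n(y)=\Big(1-\frac1n\Big)\,y\,\Big(1-\frac yn\Big)^{n-2}\ind_{\{0<y<n\}}.
\]
Define polynomials $P_j$ by
\[
G(v,y):=\frac{1-v}{(1-vy)^2}\exp\Big(-\sum_{s\ge2}\frac{v^{s-1}y^s}{s}\Big)=\sum_{j\ge0}P_j(y)\,v^j .
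\]
Then $P_0=1$ and $P_1(y)=-1+2y-y^2/2$. The leading term of $P_j$ is $(-y^2/2)^j/j!$. The next lemma, proved in the Appendix, is a version for densities of the classical expansion of Gamma ratios \citep{TE}.

\begin{lemma}\label{lem:dens}
For each $M\ge1$ there is a constant $C_M$ such that, for all $n\ge2$,
\[
\int_0^\infty\Big|f_n(y)-ye^{-y}\sum_{j<M}\frac{P_j(y)}{n^j}\Big|\,dy\le\frac{C_M}{n^M}.
\]
\end{lemma}

\begin{theorem}[Complete expansion of the average cost]\label{th:exp}
For $j\ge0$ let
\[
F_j(z)=\int_0^\infty\phi(z+\log_py)\,P_j(y)\,ye^{-y}\,dy .
\]
For all $M\ge1$, $n\ge2$ and $0<p<1$,
\begin{equation}\label{eq:exp}
h_n=\frac{\sigma_n}L+\sum_{j=0}^{M-1}\frac{F_j(\log_{1/p}n)}{n^j}+R_M(n),\qquad |R_M(n)|\le\frac{2C_M}{p\,n^M}.
\end{equation}
For every $p$, each $F_j$ is real-analytic, $1$-periodic and not constant, and the least period of $F_0$ is $1$. For fixed $p$, the order of the error is exact:
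\[
\limsup_{n\to\infty}n^M|R_M(n)|=\max|F_M|>0.
\]
\end{theorem}

\begin{proof}
We have $\E\,\phi(Z_n)=\int_0^\infty\phi(\log_{1/p}n+\log_py)f_n(y)\,dy$. So \eqref{eq:exp} follows from Theorem~\ref{th:exact} and Lemmas~\ref{lem:phi} and~\ref{lem:dens}.

The function $F_j$ is a convolution of the bounded periodic function $\phi$ with an integrable function. It is thus continuous and $1$-periodic. Its $k$th Fourier coefficient is
\begin{equation}\label{eq:fourier}
c_k\int_0^\infty P_j(y)\,y^{1-\chi_k}e^{-y}\,dy=c_k\,\Gamma(2-\chi_k)\,Q_j(\chi_k),
\end{equation}
where $Q_0=1$ and $Q_j$ is a polynomial of degree exactly $2j$. For real $\omega\neq0$,
\begin{equation}\label{eq:gamma}
|\Gamma(2-\ii\omega)|^2=(1+\omega^2)\,\frac{\pi\omega}{\sinh\pi\omega}.
\end{equation}
The coefficients \eqref{eq:fourier} therefore decay exponentially, and $F_j$ is real-analytic.

By Lemma~\ref{lem:phi}, the one-sided limits of $\phi$ at $0$ differ. So $\phi$ is not almost everywhere equal to a trigonometric polynomial, and $c_k\ne0$ for infinitely many $k$. Since $\Gamma$ has no zeros and $Q_j$ has finitely many, $F_j$ is not constant.

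If $b$ is a period of $F_0$, then $c_k(e^{2\pi\ii kb}-1)=0$ for all $k$. Hence $\phi(\cdot+b)=\phi$ almost everywhere, and everywhere by left-continuity. Thus $\phi(b)=0$ and $b\in\Z$.

Finally, $n^MR_M(n)=F_M(\log_{1/p}n)+n^MR_{M+1}(n)$, and the last term tends to $0$. The sequence $\log_{1/p}n$ tends to infinity with increments tending to $0$, so modulo $1$ it accumulates at every point. This gives the upper limit.
\end{proof}

\subsection{The rest in Mohamed's formula}
We first translate the objects of \citet{Mohamed}. Let $V$ be uniform on $[0,1)$ and independent of the marks. Let $J_r$ be the interval of $\mathcal I_r$ containing $V$, and $\pi_r$ its length. For $x\le y$, the hitting time $\tau(x,y)$ is the first $r\ge1$ at which the closure of $J_r$ does not contain $[x,y]$. Conjecture~1 of that paper is that $\sup_x\E(\delta^{-2\tau(x,x)})<\infty$, where $\delta=\min(p,q)$.

By \eqref{eq:digits}, $\gamma_1(y)=\lceil\log_p((y-p^{\gamma_0(y)+1})/q)\rceil$ for almost every $y$. With this identification, the rest in Theorem~1 of that paper is
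\[
\mathcal R(n)=\E\Bigg(\sum_{r=\gamma_1(U_{2,n})+1}^{\tau(U_{1,n},U_{2,n})-1}\frac1{\pi_r}\Bigg).
\]
(The indicators in the original expression are almost surely equal to $1$ when the sum is not empty.)

\begin{proposition}
Fix $0<p<1$. Then $\E(\delta^{-2\tau(x,x)})=\infty$ for every $x\in[0,1]$, and $\liminf_{n\to\infty}\mathcal R(n)>0$.
\end{proposition}

\begin{proof}
Every interval of $\mathcal I_r$ has length at least $\delta^r$, so $\P(\tau(x,x)>r)\ge\delta^r$. The expectation is thus at least $\delta^{-r}$ for every $r$.

Given the marks, the mean of $\pi_r^{-1}\ind_{\{\tau(U_{1,n},U_{2,n})>r\}}$ is almost surely $\ind_{\{H_n>r\}}$. By \eqref{eq:cond},
\[
\mathcal R(n)=\E\,\varrho(U_{2,n}),\qquad\text{where }\varrho(t)=\sum_{r>\gamma_1(t)}\big(1-a_r(t)/t\big).
\]
Outside the countable set of endpoints, $\varrho(pt)=\varrho(t)>0$, and $\varrho\le g\le2/p$ on $[p,1)$. Extend $\varrho$ to $(0,\infty)$ by this invariance. By Lemma~\ref{lem:dens},
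\[
\mathcal R(n)=\int_0^\infty\varrho(y/n)\,ye^{-y}\,dy+O\Big(\frac1{pn}\Big).
\]
The integral is a continuous, positive and periodic function of $\log n$.
\end{proof}

Thus the terms beyond $\gamma_1$ in \eqref{eq:digits} contribute at order $1$. The function $F_0$ takes all of them into account.

\section{Influence of The Bias}
\label{sec:bias}

\subsection{A uniform estimate}
When $p$ is small, the two sides of \eqref{eq:crude} are far apart. We now locate $h_n$ between them. Let $\eta(j)=1/j$ for $j\ge2$ and $\eta(0)=\eta(1)=0$. Define
\[
\Psi(x)=\frac{\E\,\eta(\mathcal N_x)}{1-e^{-x}}=\frac1{e^x-1}\sum_{j\ge2}\frac{x^j}{j\cdot j!},\qquad\Psi(0)=0 .
\]
This function is smooth on $[0,\infty)$, and $\Psi(x)\sim x/4$ as $x\to0$. We have $\eta(j)\asymp1/(j+1)$ for $j\ge2$, and $\E(1/(\mathcal N_x+1))=(1-e^{-x})/x$. Differentiating $\E\,\eta(\mathcal N_x)$ replaces $\eta$ by its forward difference, and the first two differences are again $O(1/(j+1))$. Hence
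\begin{equation}\label{eq:Psi}
\Psi(x)\asymp\min(x,1/x),\qquad |\Psi'(x)|+|\Psi''(x)|=O\big(1/(1+x)\big).
\end{equation}
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:bin}
Let $N$ be binomial with parameters $(n,\rho)$ and mean $y=n\rho\ge1$. Then
\[
\P(N\le1)=O(y^{-3}),\qquad \E\,\eta(N)=\frac1y+\frac{1-\rho}{y^2}+O(y^{-3}).
\]
\end{lemma}

\begin{lemma}\label{lem:small}
For $p\le1/2$ and $m\ge2$,
\begin{align}
h_m&=\frac1{mp}+\frac m4+\frac14-\frac5{72}\,m^2p+O\Big(\frac1m+m^3p^2\Big),\label{eq:s1}\\
h_m&=\frac1{mp}+\frac m4+O(1+m^2p),\label{eq:s2}\\
h_m&=\frac{\Psi(mp)}p+\frac1{mp}+\frac{mp}4+O(1+m^2p^3).\label{eq:s3}
\end{align}
\end{lemma}

These estimates are useful only for small groups. The scaling of $g$ carries them to any size, with an error that does not grow with the number of rounds.

\begin{lemma}\label{lem:skip}
Let $p\le1/2$ and $n\ge2$. Let $k\ge0$ be an integer with $y=np^k\ge1$, and let $N$ be binomial with parameters $(n,p^k)$. Then
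\[
h_n=k+\E(h_N)+O\Big(\frac1y+\frac1{py^3}\Big).
\]
\end{lemma}

\begin{proof}
Take for $N$ the number of marks in $[0,p^k)$, and put $Y=p^{-k}U_{2,n}$. By \eqref{eq:gphi}, $h_n=k+\E\,g(Y)$. Given $N=m\ge2$, the variable $Y$ is distributed as $U_{2,m}$, so $\E(g(Y)\ind_{\{N\ge2\}})=\E(h_N)$.

If $N\le1$, then $Y\ge1$, and Lemma~\ref{lem:phi} gives $-Y/L\le g(Y)\le2/p$. We conclude using $\E(Y)\le2/y$, $L\ge\log2$ and Lemma~\ref{lem:bin}.
\end{proof}

\begin{theorem}[Average cost for an arbitrary bias]\label{th:unif}
Let $n\ge2$. The following estimates hold with absolute constants.
\begin{enumerate}
\item If $p\ge1/2$, then $h_n=\sigma_n/L+O(1)$.
\item If $p\le1/2$ and $n<p^{-1/2}$, then $h_n=1/(np)+n/4+O(1)$.
\item If $p\le1/2$ and $n\ge p^{-1/2}$, let $k\ge1$ be the integer such that $x=np^k\in[p^{1/2},p^{-1/2})$. Then
\begin{equation}\label{eq:unif}
h_n=k+\frac{\Psi(x)}p+\frac1x+\frac x4+O(1).
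\end{equation}
\end{enumerate}
In particular, there are absolute constants $c,C>0$ such that, for $p\le1/2$ and $n\ge2$,
\begin{equation}\label{eq:two}
c\,p^{\|\log_pn\|-1}-C\le h_n-\frac{\log n}L\le C\,p^{\|\log_pn\|-1}.
\end{equation}
\end{theorem}

\begin{proof}
The first two cases follow from \eqref{eq:crude} and \eqref{eq:s2}. In the third, apply Lemma~\ref{lem:skip} with $k-1$ in place of $k$. Then $y=x/p\ge p^{-1/2}$, so $h_n=k+\E(h_N)+O(1)$. The variable $X=pN$ has mean $x$ and variance at most $px$. By \eqref{eq:s3},
\[
h_N=\frac{\Psi(X)}p+\frac{\eta(N)}p+\frac X4+O(1+pX^2).
\]
This also holds for $N\le1$, since $\Psi(p)=O(p)$. We have $p\,\E(X^2)\le2$. Since $py^2\ge1$, Lemma~\ref{lem:bin} gives $\E\,\eta(N)/p=1/x+O(1)$. Finally, by \eqref{eq:Psi},
\[
\Psi(X)-\Psi(x)-\Psi'(x)(X-x)=O\big((X-x)^2/x\big).
\]
Indeed, this is Taylor's formula when $X\ge x/2$. Otherwise the left side is $O(|X-x|)$ and $|X-x|>x/2$. Hence $\E\,\Psi(X)=\Psi(x)+O(p)$, which proves \eqref{eq:unif}.

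For \eqref{eq:two}, put $\xi=p^{\|\log_pn\|}\in[\sqrt p,1]$, so that $1\le1/\xi\le\xi/p$. In the third case, $\xi=\min(x,1/x)$ and $|k-(\log n)/L|\le1/2$, and we use \eqref{eq:Psi}. In the second case, $\xi=1/n$ and $0<(\log n)/L<1/2$.
\end{proof}

\subsection{Size of the fluctuations}
The amplitude $A(p)=\max F_0-\min F_0$ is positive for every $p$, by Theorem~\ref{th:exp}. We record its behavior at both ends. These limits are taken after $n\to\infty$, like those of \citet{LP}.

\begin{proposition}
As $p\to0$, $A(p)=p^{-1}\max_{x>0}\Psi(x)+O(p^{-1/2})$. As $p\to1$,
\[
A(p)\sim8\pi|\kappa|\,L^{-3/2}e^{-\pi^2/L},\qquad\text{where }\kappa=1+\int_0^1e^{2\pi\ii u}\log u\,du\ne0 .
\]
\end{proposition}

\begin{proof}
Fix $p\le1/2$ and $x\in[p^{1/2},p^{-1/2})$. Compare \eqref{eq:exp} and \eqref{eq:unif} for $n=\lceil xp^{-k}\rceil$ and let $k\to\infty$. Since $\sigma_n-\log n$ is bounded, this gives
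\[
F_0(\log_{1/p}x)=\Psi(x)/p+O(p^{-1/2}).
\]
These values of $x$ cover a period, and $\Psi(\sqrt p)=O(\sqrt p)$. The first claim follows.

Now fix $z\in(0,1)$ and let $p\to1$. Then $T=(p^z-p)/q$ tends to $u=1-z$, and $q/L\to1$. By \eqref{eq:g}, \eqref{eq:gphi} and Lemma~\ref{lem:phi},
\[
\phi(z)=1-z+qp^{-z}T\big(\log_pT+\phi(\log_pT)\big)\longrightarrow u-u\log u
\]
boundedly. Hence $c_1\to\int_0^1(u-u\log u)e^{2\pi\ii u}\,du=\kappa/(2\pi\ii)$. We have $\kappa\neq0$ because $|\kappa-1|<\int_0^1|\log u|\,du=1$.

By \eqref{eq:gamma}, $|\Gamma(2-\chi_1)|\sim4\pi^2L^{-3/2}e^{-\pi^2/L}$. Since $|c_k|\le2/p$, the harmonics of $F_0$ with $|k|\ge2$ contribute $O(L^{-3/2}e^{-2\pi^2/L})$ in total. Thus $A(p)\sim4|c_1\Gamma(2-\chi_1)|$, as claimed.
\end{proof}

\subsection{The optimal bias}
A small $p$ eliminates stations quickly, but is slow to separate the last few. By \eqref{eq:two}, this delay has order $1/p$ when $\log_pn$ is an integer, and only $1/\sqrt p$ when it is a half-integer. The best coin exploits this difference.

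\begin{theorem}[Minimal average cost]\label{th:opt}
For $n\ge3$, put $\ell=\log(n/2)$. Let $w>0$ solve $we^w=\sqrt{\ell/8}$, and put $\eps=e^{-2w}=8w^2/\ell$. As $n\to\infty$, we have $\eps\sim2(\log\log n)^2/\log n$ and
\begin{equation}\label{eq:opt}
\min_{0<p<1}h_n(p)=\frac\ell{4w}+\frac\ell{8w^2}-\frac5{18}+O(\eps)\ \sim\ \frac{\log n}{2\log\log n}.
\end{equation}
Every minimizer $p_n$ satisfies, for some integer $k_n$,
\[
p_n=\eps^2\big(1+O(\eps)\big)\sim\frac{4(\log\log n)^4}{(\log n)^2},\qquad n\,p_n^{\,k_n+1/2}=2+O(\eps).
\]
\end{theorem}

\begin{proof}
The equivalents follow from $w\sim\frac12\log\ell$. Let
\[
\Lambda(L)=\ell/L+e^{L/2}.
\]
This convex function has its minimum at $L_0=4w$, where it equals $\ell/(4w)+\ell/(8w^2)$. For large $n$,
\begin{equation}\label{eq:convex}
\Lambda''\asymp1/\eps\quad\text{on }[L_0-1,L_0+1].
\end{equation}
For $p\le1/2$, choose an integer $k$ and a real $\theta$ with
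\[
np^{k+1/2}=2e^\theta,\qquad|\theta|\le L/2.
\]
Then $k=\ell/L-1/2-\theta/L$.

\medskip\noindent{\em Step 1: the cost for bounded $\theta$.}
Fix $\theta_0>0$ and suppose that $|\theta|\le\theta_0$ and $k\ge1$. Put $y=np^k=2e^\theta/\sqrt p\ge2$, and let $N$ be as in Lemma~\ref{lem:skip}. By \eqref{eq:s1},
\[
h_N=\frac{\eta(N)}p+\frac N4+\frac14-\frac5{72}N^2p+O\big(\eta(N)+\ind_{\{N\le1\}}+N^3p^2\big).
\]
We have $\E(N^2)=y^2+O(y)$ and $\E(N^3)=O(y^3)$. Lemma~\ref{lem:skip} and Lemma~\ref{lem:bin}, with $\rho=p^k\le p$, give
\begin{align*}
h_n&=k+\frac1{py}+\frac1{py^2}+\frac y4+\frac14-\frac5{72}\,py^2+O_{\theta_0}(\sqrt p)\\
&=k+\frac{\cosh\theta}{\sqrt p}+\frac{e^{-2\theta}}4+\frac14-\frac5{18}\,e^{2\theta}+O_{\theta_0}(\sqrt p).
\end{align*}
Substituting the value of $k$, we obtain
\begin{equation}\label{eq:valley}
h_n=\Lambda(L)-\frac5{18}+\frac{\cosh\theta-1}{\sqrt p}+O_{\theta_0}\big(|\theta|+\sqrt p\big).
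\end{equation}

\medskip\noindent{\em Step 2: upper bound.}
Take $k=\lfloor\ell/L_0\rfloor$ and $L=\ell/(k+1/2)$. Then $\theta=0$ and $L-L_0=O(L_0^2/\ell)=O(\eps)$, so $\sqrt p\asymp\eps$. By \eqref{eq:valley} and \eqref{eq:convex},
\begin{equation}\label{eq:upper}
\inf_ph_n(p)\le\Lambda(L_0)-\frac5{18}+O(\eps).
\end{equation}

\medskip\noindent{\em Step 3: localization of the minimizers.}
Conditioning on the first round gives, for $m\ge2$,
\begin{equation}\label{eq:rec}
(1-q^m)\,h_m=1+\sum_{j=2}^m\binom mjp^jq^{m-j}h_j .
\end{equation}
So $h_n(p)$ is continuous in $p$ and at least $1/(1-p^n-q^n)$. The infimum is therefore attained.

Let $p$ be a minimizer, with $n$ large. By \eqref{eq:crude} and \eqref{eq:upper},
\[
\ell/L\le h_n\le\Lambda(L_0)=o(\ell).
\]
Hence $p\to0$. Since $(\log n)/L=k+1/2+(\theta+\log2)/L$, we have $\|\log_pn\|\le1/2-(|\theta|-\log2)/L$. Then \eqref{eq:two} gives
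\[
\frac\ell L+\frac c2\,e^{|\theta|}e^{L/2}-C\le h_n\le\Lambda(L_0)\le\frac\ell L+e^{L/2}.
\]
The outer terms show that $|\theta|$ is bounded by an absolute constant. The bound $\Lambda(L_0)=o(\ell)$ shows that $L=O(\log\ell)$, so $k\to\infty$. Step~1 thus applies to $p$.

\medskip\noindent{\em Step 4: lower bound.}
In \eqref{eq:valley}, use $\cosh\theta-1\ge\theta^2/2$ and $B|\theta|\le\theta^2/(4\sqrt p)+B^2\sqrt p$, valid for any $B$. This gives
\begin{equation}\label{eq:lower}
h_n\ge\Lambda(L)-\frac5{18}+\frac{\theta^2}{4\sqrt p}-O(\sqrt p).
\end{equation}
Comparison with \eqref{eq:upper} yields
\[
0\le\Lambda(L)-\Lambda(L_0)+\frac{\theta^2}{4\sqrt p}=O(\eps+\sqrt p).
\]
The right side tends to $0$, so \eqref{eq:convex} and convexity force $|L-L_0|<1$. Consequently $\sqrt p\asymp\eps$, and \eqref{eq:opt} follows from \eqref{eq:upper} and \eqref{eq:lower}. The last display and \eqref{eq:convex} now give $(L-L_0)^2+\theta^2=O(\eps^2)$. Since $e^{-L_0}=\eps^2$, this is the statement on $p_n$.
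\end{proof}

The optimal coin is tuned to $n$. The next result shows how accurately $n$ has to be known.

\begin{corollary}\label{cor:robust}
For fixed $a\ge0$, as $n\to\infty$,
\[
\inf_{0<p<1}\ \max_{n\le m\le n(\log n)^a}h_m(p)\sim\frac{\log n}{\max(2-a,1)\,\log\log n}.
\]
Moreover, $\inf_{0<p<1}\max_{2\le m\le n}h_m(p)\sim\log n/\log\log n$.
\end{corollary}

\begin{proof}
Put $S=(\log n)^a$ and $\beta=\max(2-a,1)$. Fix $0<b<\beta$. Choose an integer $k\sim\log n/(b\log\log n)$ and take $L=\log(n\sqrt S)/(k+1/2)\sim b\log\log n$. For $n\le m\le nS$ we have $\|\log_pm\|\ge1/2-(\log S)/(2L)$. Hence
\[
p^{\|\log_pm\|-1}\le\min\big(1/p,\sqrt{S/p}\big)=(\log n)^{\min(b,(a+b)/2)+o(1)}.
\]
As $\min(b,(a+b)/2)<1$, \eqref{eq:two} gives $h_m\le(1+o(1))\log n/(b\log\log n)$ uniformly in $m$. Letting $b\uparrow\beta$ proves the upper bound.

For the lower bound, we may assume that the maximum is $o(\log n)$. Then $p\to0$ by \eqref{eq:crude}. An interval of length $\lambda=(\log S)/L$ either contains an integer or has an endpoint within $(1-\lambda)/2$ of one. So some real $v\in[n,nS]$ satisfies
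\[
p^{\|\log_pv\|-1}\ge\min\big(1/p,\sqrt{S/p}\big).
\]
Replacing $v$ by $m=\lfloor v\rfloor$ changes the left side by a factor at most $2$. By \eqref{eq:two}, the right side is thus $O(\log n)$, which means that $L\le\beta\log\log n+O(1)$. Now use $h_n\ge\log(n/2)/L$.

For the range $2\le m\le n$, the upper bound follows from \eqref{eq:crude} with $p=(\log n)^{-b}$ and $b\uparrow1$. For the lower bound, $h_2=1/(2pq)$ forces $1/p=O(\log n)$, and we use $h_n\ge\log(n/2)/L$ again.
\end{proof}

\section{Algorithm Cost Distribution}
\label{sec:dist}
Extend $a_r(t)$ to all $r\in\Z$ and $t>0$ by $a_r(t)=p^{-m}a_{r+m}(p^mt)$, for any large integer $m$. By \eqref{eq:scal}, the value does not depend on $m$. Put
\[
K_r(t)=\frac{a_r(t)-a_{r-1}(t)}t .
\]
Then $(K_r(t))_{r\in\Z}$ is a probability distribution, and $K_r(t)=K_0(p^{-r}t)$. By \eqref{eq:cond}, $\P(H_n=r)=\E\,K_r(U_{2,n})$.

\begin{proposition}
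Let $0<p<1$.
\begin{enumerate}
\item Put $\Pi_j(x)=\int_0^\infty K_0(y/x)P_j(y)\,ye^{-y}\,dy$. For $M\ge1$ and $n\ge2$,
\[
\sum_{r\in\Z}\Big|\P(H_n=r)-\sum_{j<M}\frac{\Pi_j(np^r)}{n^j}\Big|\le\frac{C_M}{n^M},
\]
where $C_M$ does not depend on $p$.
\item Let $u\in\mathbb C$ satisfy $|e^u|(p^2+q^2)<1$. The $1$-periodic function $\phi_u(z)=\sum_{r\in\Z}e^{u(r-z)}K_0(p^{z-r})$ is integrable on $[0,1]$. If $c_k(u)$ are its Fourier coefficients, then for $n\ge3$,
\[
\E\big(e^{uH_n}\big)=\sum_{k\in\Z}c_k(u)\prod_{j=2}^n\frac j{j-u/L-\chi_k}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\P(H_n=r)=\int_0^\infty K_r(y/n)f_n(y)\,dy$. Since $\sum_rK_r=1$, the first claim follows from Lemma~\ref{lem:dens}.

Since $\P(H_2>r)=(p^2+q^2)^r$, we have $\E|e^{uH_2}|<\infty$. The density $d_2(z)=2Lp^{2z}$ is bounded below on $(0,1]$, so the series defining $\phi_u$ converges absolutely in $L^1[0,1]$. The function $D(z)=\sum_{m\ge0}e^{u(z+m)}d_n(z+m)$ is bounded on $(0,1]$, because $|e^u|p^2<1$. By Fubini's theorem,
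\[
\E\big(e^{uH_n}\big)=\E\big(e^{uZ_n}\phi_u(Z_n)\big)=\int_0^1\phi_u(z)D(z)\,dz .
\]
By \eqref{eq:beta},
\[
\int_0^1D(z)e^{2\pi\ii kz}\,dz=\prod_{j=2}^n\frac j{j-u/L-\chi_k}.
\]
For $n\ge3$ these numbers are absolutely summable. So $D$ is almost everywhere the sum of a uniformly convergent Fourier series, which can be integrated term by term against $\phi_u$.
\end{proof}

The term $\Pi_0$ is the oscillating limit law of \citet{JS}. The second formula extends to a biased coin the series of \citet[Theorem~2]{Burnol2}, in the stated range of $u$ and $n$.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:dens}]
Fix $y>0$ and put $\lambda=(1+y)^2/n$. On the disc $|v|\le(1+y)^{-2}$ we have $|v|\le1$, $|v|y\le1/4$ and $|v|y^2\le1$. There $G(\cdot,y)$ is analytic, and $|G|\le2\cdot\frac{16}9\,e^{2/3}<7$. By Cauchy's inequalities, $|P_j(y)|\,n^{-j}\le7\lambda^j$.

If $\lambda\le1/2$, then $f_n(y)=ye^{-y}G(1/n,y)$. The integrand in the lemma is then at most $14\lambda^Mye^{-y}$.

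If $\lambda>1/2$, we use $f_n(y)\le e^2ye^{-y}$ and $\lambda^j\le(2\lambda)^M$ for $0\le j\le M$. The integrand is then at most $(e^2+7M)(2\lambda)^Mye^{-y}$.

In both cases it is $O_M\big(n^{-M}(1+y)^{2M}ye^{-y}\big)$, and it remains to integrate in $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bin}]
We may assume $y>4$. Chernoff's bound gives $\P(N<y/2)\le e^{-y/8}$, which proves the first claim. Put $\Delta=N-y$. On the event $\{N\ge y/2\}$,
\[
\eta(N)=\frac1y-\frac\Delta{y^2}+\frac{\Delta^2}{y^3}-\frac{\Delta^3}{y^4}+O\Big(\frac{\Delta^4}{y^5}\Big).
\]
On its complement, $\eta(N)$ and the first four terms are bounded by $1$. Now use $\E(\Delta)=0$, $\E(\Delta^2)=y(1-\rho)$, $\E(\Delta^3)=O(y)$ and $\E(\Delta^4)=O(y^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Put $x=mp$. Let $B$ be binomial with parameters $(m,p)$, and put $b_j=\P(B=j)$.

\medskip\noindent{\em Estimates \eqref{eq:s1} and \eqref{eq:s2}.}
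If $x\ge1$, then $h_m=O(m)$ by \eqref{eq:crude}. So $h_m$ and all the explicit terms are $O(m^2p)$, and $m^2p\le m^3p^2$. Both estimates hold in this case.

Let $x\le1$. Then $1-q^m\ge x/2$, and
\[
\frac x{1-q^m}=1+\frac x2+O(p+x^2),\qquad q^{m-3}=1-x+O(p+x^2).
\]
The recurrence \eqref{eq:rec} gives $h_2=1/(2pq)$ and $h_3=(1+3p/2)/(3pq)$. We divide \eqref{eq:rec} by $1-q^m$ and estimate the first three terms:
\begin{align*}
\frac1{1-q^m}&=\frac1x+\frac12+O\Big(\frac1m+x\Big),\\
\frac{b_2h_2}{1-q^m}&=\frac{m-1}4\,q^{m-3}\frac x{1-q^m}=\frac{m-1}4-\frac{mx}8+O(x+mx^2),\\
\frac{b_3h_3}{1-q^m}&=\frac{(m-1)(m-2)p}{18}\Big(1+\frac{3p}2\Big)q^{m-4}\frac x{1-q^m}=\frac{mx}{18}+O(x+mx^2).
\end{align*}
For $j\le m\le1/p$ we have $h_j\le3/p$ by \eqref{eq:crude}. Also $\P(B\ge4)\le x^4/24$. The remaining terms therefore contribute $O(x^3/p)=O(mx^2)$. Adding up, and using $2x\le1/m+mx^2$, we get \eqref{eq:s1}. Estimate \eqref{eq:s2} follows, since $m^3p^2\le m^2p$ here.

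\medskip\noindent{\em Estimate \eqref{eq:s3}.}
Now $x$ is arbitrary. Inserting \eqref{eq:s2} in the right side of \eqref{eq:rec} gives
\[
(1-q^m)\,h_m=1+\frac{\E\,\eta(B)}p+\frac x4+O\big(\P(B\ge1)+p\,\E(B^2)\big).
\]
We have $\E(B^2)\le x(1+x)$ and
\[
\frac x{1+x}\le1-e^{-x}\le1-q^m=\P(B\ge1)\le\min(1,x).
\]
Hence
\[
h_m=\frac1x+\frac{\E\,\eta(B)}{p\,(1-q^m)}+\frac x4+O(1+px^2).
\]
By \citet{BH}, a sum of independent Bernoulli variables with parameters $p_i$ and total mean $x$ is within total variation distance $x^{-1}(1-e^{-x})\sum_ip_i^2$ of $\mathcal N_x$. For $B$, this bound equals $p(1-e^{-x})$. Since $0\le\eta\le1$, it follows that
\[
\Big|\frac{\E\,\eta(B)}{1-e^{-x}}-\Psi(x)\Big|\le p,\qquad 1\le\frac{1-q^m}{1-e^{-x}}\le1+p .
\]
Thus $\E\,\eta(B)/(1-q^m)=\Psi(x)+O(p)$, which gives \eqref{eq:s3}.
\end{proof}

\end{document}
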